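\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage{hyperref}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Euclidean Embedding of $m$ Positive Pairs\\ Takes $\Theta(m^{3/5})$ Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how many Euclidean dimensions are needed to fit similarity data in which only the similar pairs are listed and every other pair counts as dissimilar. We treat two types of data.
The first is a set of $m$ positive pairs on $n$ items, as in contrastive learning. It is known that $m$ explicit triplet comparisons need $\Theta(\sqrt m)$ dimensions. We prove that $m$ positive pairs need $\Theta(\min\{n,m^{3/5}\})$ dimensions in the worst case, with no logarithmic gap.
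The second is the list of the $k$ nearest neighbors of every item, for which the published bounds are $\Omega(k)$ and $\tilde O(\mathrm{poly}(k))$. We prove that the dimension is $\Theta(\min\{n,\,k^{3/2}+\sqrt{nk},\,k^2\})$ whenever $k\ge n^{\Omega(1)}$. In particular, sublinear dimension suffices for all datasets if and only if $k=o(n^{2/3})$.
The lower bounds extract a spherical code from the items that share a set of neighbors. The upper bounds come from a randomized algorithm that turns such a code into an embedding of an arbitrary sparse graph. The algorithm tolerates large negative inner products in the code, and for this reason it needs polynomially fewer dimensions than random projection.
\end{abstract}

\section{Introduction}
Search, recommendation and clustering systems commonly represent items as vectors and judge similarity by distance. The vectors are often trained from a list of similar pairs. Dissimilar pairs are not listed: any item that is not paired with a given anchor serves as a negative example for it. The dimension of the vectors is fixed before training, so it is natural to ask which dimension can fit every list of a given size.

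A short list imposes many constraints. Items with common neighbors must all stay near those neighbors, and they must also stay away from one another. The required dimension is therefore governed by a packing problem, and counting parameters does not predict it.

We solve this problem for two tasks, the embedding of $m$ positive pairs and the embedding of $k$-nearest-neighbor lists. In both tasks a negative pair is constrained from one side only, since its two items may be as far apart as we like. Our embeddings exploit this freedom, and our lower bounds show that they exploit it fully.

\subsection{Related Works}
We first review results on graphs. The \emph{sphericity} of a graph is the least dimension in which adjacency can be represented by a distance threshold \cite{Maehara84}. Reiterman, R\"odl and \v{S}i\v{n}ajov\'a \cite{RRS89a,RRS89b} showed that almost all graphs have linear sphericity and that $K_{k,k}$ has sphericity at least $k$. In terms of the number $m$ of edges, both results give $\Omega(\sqrt m)$. Maehara \cite{Maehara91} studied complete bipartite graphs through sets of dispersed points, and Bilu and Linial \cite{BL05} gave spectral lower bounds. Frankl and Maehara \cite{FM88} used random projection to obtain the upper bound $O(\lambda^2\log n)$, where $\lambda$ is the least adjacency eigenvalue. This is $O(k^2\log n)$ for maximum degree $k$; see also \cite{SBV25}. We know of no earlier determination of the worst-case sphericity in terms of $m$.

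In learning theory, Chatziafratis and Indyk \cite{CI24} proved that preserving the $k$ nearest neighbors can require $\Omega(k)$ dimensions. The study closest to ours is by Avdiukhin, Chatziafratis, Fischer and Yaroslavtsev \cite{ACFY24}. They showed that $\Theta(\sqrt m)$ Euclidean dimensions are necessary and sufficient for $m$ consistent triplets, and $\Theta(k)$ for preserving the order \emph{within} each neighbor list. When the listed items must also remain the nearest ones, their upper bound is $\tilde O(\mathrm{poly}(k))$, which leaves the true order open. We borrow their idea of placing the items in a degeneracy order and solving one linear system per item. Our additional task is to control all the unlisted pairs.

If queries and items have separate vectors, then $2k$ dimensions suffice for answer sets of size at most $k$ \cite{Wang26}. That model has no packing constraint among the queries. Here each item has one vector, which serves in both roles.

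The facts that we use about spherical codes originate in coding theory. They are credited in Section~\ref{sec:codes}.

\subsection{Our Contribution}
We obtain matching upper and lower bounds for both tasks.

{\bf Embedding of positive pairs.} The worst-case dimension for $m$ positive pairs on $n$ items is $\Theta(\min\{n,m^{3/5}\})$ (Theorems~\ref{thm:pair-lower} and~\ref{thm:pair-upper}). The lower bound allows every anchor its own threshold. The upper bound uses one common threshold, so the result also gives the largest sphericity of a graph with $n$ vertices and at most $m$ edges. The embedding has relative margin $\Omega(m^{-1/2})$, which is the best possible guarantee in any dimension.

{\bf Embedding of nearest neighbors.} We determine the worst-case dimension for $k$-nearest-neighbor lists up to a constant factor for all $k\ge n^{\gamma}$, where $\gamma>0$ is any fixed number (Theorem~\ref{thm:nn}). Table~\ref{tab:regimes} shows the four regimes. The quadratic growth that random projection suggests ends at $k=n^{1/3}$, and compression remains possible until $k$ reaches $n^{2/3}$. For subpolynomial $k$, our bounds differ by a factor $O(\log^2 n)$.

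\begin{table}[h]
\centering
\caption{Worst-case dimension for $k$-nearest-neighbor lists on $n$ items}
\label{tab:regimes}
\begin{tabular}{c||c|c|c|c}\hline
Range of $k$ & $[n^{\gamma},n^{1/3}]$ & $[n^{1/3},n^{1/2}]$ & $[n^{1/2},n^{2/3}]$ & $[n^{2/3},n)$\\ \hline
Dimension & $\Theta(k^2)$ & $\Theta(\sqrt{nk})$ & $\Theta(k^{3/2})$ & $\Theta(n)$\\ \hline
\end{tabular}
\end{table}

Both upper bounds follow from Theorem~\ref{thm:realize}, which converts codes into embeddings without increasing the dimension.

\section{Spherical Codes}
\label{sec:codes}
We write $[n]=\{1,\dots,n\}$ and $t_-=\max\{-t,0\}$. The Euclidean norm is $\|\cdot\|$, and constants in asymptotic notation are absolute unless stated otherwise. For real $N,k\ge1$, let
\[
\Phi(N,k)=\min\bigl\{N,\ k^{3/2}+\sqrt{Nk},\ k^2\bigr\}.
\]
Cauchy--Schwarz applied to the nonzero eigenvalues shows that every nonzero real symmetric matrix $\Gamma$ satisfies
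\begin{equation}\label{eq:rank}
\operatorname{rank}\Gamma\ \ge\ (\operatorname{tr}\Gamma)^2\Big/\sum_{i,j}\Gamma_{ij}^2 .
\end{equation}

\subsection{Bounds on the Dimension}
The following theorem combines two known bounds. The terms $\sqrt{N/\epsilon}$ and $\epsilon^{-2}$ correspond to Levenshtein's bound of degree three \cite{Lev98}. The term $\epsilon^{-3/2}$, and the idea used to prove it, are due to Balla \cite{Balla}. We give a full proof of the form that we need.

\begin{theorem}[Dimension of a spherical code]\label{thm:code-lower}
Let $0<\epsilon\le1$. If $y_1,\dots,y_N\in\R^d$ are unit vectors with $\ip{y_i}{y_j}\le\epsilon$ for $i\ne j$, then $d\ge\Phi(N,1/\epsilon)/152$.
\end{theorem}

\begin{proof}
Let $\Gamma$ be the Gram matrix and $b_{ij}=(\Gamma_{ij})_-$. The sums $\sum_{i,j}\Gamma_{ij}=\|\sum_i y_i\|^2$ and $\sum_{i,j}\Gamma_{ij}^3=\|\sum_i y_i^{\otimes3}\|^2$ are nonnegative. Hence
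\begin{equation}\label{eq:moments}
\sum_{i,j}b_{ij}\le N(1+\epsilon N),\qquad \sum_{i,j}b_{ij}^3\le N(1+\epsilon^3N).
\end{equation}
By Cauchy--Schwarz,
\[
\sum_{i,j} b_{ij}^2\le N\sqrt{1+2\epsilon N+\epsilon^4N^2}\le N\bigl(1+\sqrt{2\epsilon N}+\epsilon^2N\bigr).
\]
Thus $\sum_{i,j}\Gamma_{ij}^2\le N(2+\sqrt{2\epsilon N}+2\epsilon^2N)$, and eq.~\eqref{eq:rank} gives
\begin{equation}\label{eq:first}
d\ge\tfrac16\min\bigl\{N,\sqrt{N/\epsilon},\epsilon^{-2}\bigr\}.
\end{equation}

Next suppose that $N\le\epsilon^{-3/2}$, and let $s_i=\sum_jb_{ij}$. By eq.~\eqref{eq:moments}, the set $I=\{i:s_i\le2(1+\epsilon N)\}$ has at least $N/2$ elements. For every $i$,
\[
0\le\Bigl\|y_i+\sum_jb_{ij}y_j\Bigr\|^2\le 1-2\sum_jb_{ij}^2+\sum_jb_{ij}^2+\epsilon s_i^2 .
\]
For $i\in I$ this gives $\sum_jb_{ij}^2\le1+8\epsilon+8\epsilon^3N^2\le17$, and so $\sum_j\Gamma_{ij}^2\le1+\epsilon^2N+17\le19$. Applying eq.~\eqref{eq:rank} to the principal submatrix on $I$, we get $d\ge N/38$. If $N>\epsilon^{-3/2}$, we apply this to $\lfloor\epsilon^{-3/2}\rfloor$ of the vectors. In both cases
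\begin{equation}\label{eq:second}
d\ge\tfrac1{76}\min\{N,\epsilon^{-3/2}\}.
\end{equation}
Since $\epsilon^{-3/2}\le\epsilon^{-2}$, eqs.~\eqref{eq:first} and \eqref{eq:second} together give
\[
d\ge\tfrac1{76}\min\bigl\{N,\ \max\{\epsilon^{-3/2},\sqrt{N/\epsilon}\},\ \epsilon^{-2}\bigr\}\ge\Phi(N,1/\epsilon)/152.\qedhere
\]
\end{proof}

\subsection{Algebraic Constructions}
Our algorithm uses codes of the following type. The parameter $\beta$ may be much larger than $\epsilon$.

\begin{definition}[$(\epsilon,\beta)$-code]
A finite set $\cC$ of unit vectors is an $(\epsilon,\beta)$-code if $-\beta\le\ip gh\le\epsilon$ for all distinct $g,h\in\cC$, and
\[
\frac1{|\cC|}\sum_{h\in\cC}\ip gh_-\le\epsilon\qquad\text{for every }g\in\cC.
\]
\end{definition}

An $(\epsilon,\beta)$-code remains a code when either parameter is increased. An orthonormal set is a $(0,0)$-code. The next construction is standard \cite{KS64,DeVore07}.

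\begin{lemma}[Polynomial code]\label{lem:rs}
Let $q$ be a power of two and $1\le t\le q$ an integer. There is a $((t-1)/q,\,0)$-code of size $q^t$ in $\R^{q^2}$.
\end{lemma}

\begin{proof}
For each polynomial of degree less than $t$ over $\F_q$, take the indicator vector of its graph in $\F_q^2$, divided by $\sqrt q$. Two distinct graphs share at most $t-1$ points.
\end{proof}

The second construction is a version of the small Kasami code \cite{Kasami66}. For $Q=q$, its parameters have the same orders as those of the codes in \cite{Sid71,CGS78}. We let the alphabet size vary freely, and we append a short block that cancels the most negative inner products.

\begin{lemma}[Norm code]\label{lem:kasami}
Let $q\ge4$ and $1\le Q\le q$ be powers of two. There is a $(3/(qQ),\,1/q)$-code of size $q^3Q$ in $\R^{q^2(Q+1)}$.
\end{lemma}

\begin{proof}
Let $\Sigma$ be an $\F_2$-vector space of size $Q$, and let $L:\F_q\to\Sigma$ be $\F_2$-linear and onto. For $(a,b,s)\in\F_q\times\F_{q^2}\times\Sigma$, define $f_{a,b,s}:\F_{q^2}\to\Sigma$ by
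\[
f_{a,b,s}(z)=L\bigl(az^{q+1}+bz+(bz)^q\bigr)+s .
\]
This function is additive in $(a,b,s)$. We count its zeros.

Suppose $a\ne0$, and put $y=z+b^q/a$. Then
\[
f_{a,b,s}(z)=L(ay^{q+1})+s-L(b^{q+1}/a).
\]
The map $y\mapsto ay^{q+1}$ takes the value $0$ once and every other value of $\F_q$ exactly $q+1$ times. Each fiber of $L$ has $q/Q$ elements. The number of zeros is therefore $(q+1)q/Q-q$ if $s=L(b^{q+1}/a)$, and $(q+1)q/Q$ otherwise. If $a=0$ and $b\ne0$, then $z\mapsto bz+(bz)^q$ is additive and onto $\F_q$, so there are $q^2/Q$ zeros. If $a=b=0$ and $s\neq0$, there are none.

Define $p_{a,b,s}\in\R^{\F_{q^2}\times\Sigma}$ by
\[
p_{a,b,s}(z,\sigma)=\frac1q\Bigl(\mathbf 1\{f_{a,b,s}(z)=\sigma\}-\frac1Q\Bigr).
\]
If two functions agree at $Z$ points, the corresponding vectors have inner product $Z/q^2-1/Q$. Hence $\|p_{a,b,s}\|^2=1-1/Q$, and
\[
\ip{p_{a,b,s}}{p_{a',b',s'}}=
\begin{cases}
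1/(qQ)\ \text{ or }\ 1/(qQ)-1/q, & a\ne a',\\
0, & a=a',\ b\ne b',\\
-1/Q, & a=a',\ b=b',\ s\ne s'.
\end{cases}
\]
In the first case, when the other five parameters are fixed, the smaller value occurs for exactly one $s'$.

Lemma~\ref{lem:rs} with $t=3$ gives $q^3$ unit vectors $e_{a,b}\in\R^{q^2}$ with pairwise inner products in $[0,2/q]$. Our code consists of the unit vectors $(p_{a,b,s},\,e_{a,b}/\sqrt Q)$. The appended block changes the third case to $0$ and adds a number in $[0,2/(qQ)]$ to the other cases. All inner products between different codewords thus lie in $[-1/q,\,3/(qQ)]$. For a fixed codeword, at most a fraction $1/Q$ of the code has negative inner product with it. The mean negative part is therefore at most $1/(qQ)$.
\end{proof}

\section{Problem Statement}
Let $V$ be a set of $n\ge2$ items. An embedding is a map $F:V\to\R^d$ with $d\ge1$. We place no restriction on $F$, so our lower bounds hold for every encoder architecture.

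\subsection{Positive Pairs}
The positive pairs form the edge set of a graph $G=(V,E)$. All other pairs of distinct items are negative.

\begin{definition}[Consistent embedding]
An embedding $F$ is consistent with $G$ if
\[
\|F(v)-F(w)\|<\|F(v)-F(u)\|
\]
whenever $\{v,w\}$ is positive and $\{v,u\}$ is negative. For $m\ge1$, let $d_{\rm pair}(n,m)$ be the least $d$ such that every graph with $n$ vertices and at most $m$ edges has a consistent embedding in $\R^d$.
\end{definition}

After scaling, a consistent embedding has zero triplet hinge loss against all negatives. Conversely, zero loss with a positive margin implies consistency. Thus $d_{\rm pair}$ is the dimension needed to guarantee that this loss can reach zero.

\subsection{Nearest Neighbors}
Let $\delta$ be a metric on $V$ whose values on the unordered pairs are distinct. For $1\le k<n$, the \emph{list} of $v$ consists of the $k$ other items nearest to $v$, in order of distance.

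\begin{definition}[List-preserving embedding]
An embedding $F$ preserves the lists if, for every item $v$ with list $(w_1,\dots,w_k)$ and every $u\notin\{v,w_1,\dots,w_k\}$,
\[
\|F(v)-F(w_1)\|<\dots<\|F(v)-F(w_k)\|<\|F(v)-F(u)\|.
\]
Let $d_{\rm nn}(n,k)$ be the least $d$ for which every such metric on $n$ items has a list-preserving embedding in $\R^d$.
\end{definition}

Using cosine similarity changes both dimensions by at most one. Indeed, cosine comparisons are distance comparisons between unit vectors. In the other direction, the lift $y\mapsto(y,\sqrt{R^2-\|y\|^2})$ to a sphere preserves finitely many strict distance inequalities when $R$ is large.

\section{Euclidean Embedding of Positive Pairs}
This section proves that $d_{\rm pair}(n,m)=\Theta(\min\{n,m^{3/5}\})$. We first fix some notation. For a family $A$ of at least two points, let $c_A$ be the centroid, $\sigma_A^2$ the mean squared distance to $c_A$, and $h_A$ the mean squared distance over pairs of distinct members. Expanding the squares gives
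\begin{equation}\label{eq:centroid}
\sigma_A^2=\Bigl(1-\frac1{|A|}\Bigr)\frac{h_A}2,\qquad
\frac1{|A|}\sum_{a\in A}\|z-a\|^2=\|z-c_A\|^2+\sigma_A^2 .
\end{equation}
For two families $A$ and $B$, it follows that
\begin{equation}\label{eq:cross}
\frac1{|A||B|}\sum_{a\in A,\,b\in B}\|a-b\|^2\ \ge\ \sigma_A^2+\sigma_B^2 .
\end{equation}

\subsection{Difficulties in Random Projection Method}
The method of \cite{FM88} starts from a slightly perturbed regular simplex in which edges are shorter than non-edges. It then applies a projection whose distortion is smaller than the gap between them. The following standard observations limit this method.

\begin{proposition}\label{prop:barrier}
(i) Let $k\ge2$. If $K_{k,k}$ is embedded with squared distance at most $2$ on edges and at least $2+\mu$ on non-edges, then $\mu\le2/(k-1)$.

(ii) If $N$ points of $\R^d$ have all pairwise squared distances in $[1,1+\eta]$, then $d+2\ge N/(1+\eta^2N)$.
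\end{proposition}

\begin{proof}
For (i), eqs.~\eqref{eq:centroid} and \eqref{eq:cross} give $2\ge(1-1/k)(2+\mu)$. For (ii), the matrix with entries $1-\|z_i-z_j\|^2$ has rank at most $d+2$, unit diagonal, and other entries of absolute value at most $\eta$. Now apply eq.~\eqref{eq:rank}.
\end{proof}

For $K_{k,N}$ with $N\ge k$, the method must therefore keep all distances equal up to a factor $1+O(1/k)$, and this takes $\Omega(\min\{N,k^2\})$ dimensions. With $N=k^2$ there are $m=k^3$ edges, and the method needs $\Omega(m^{2/3})$ dimensions. To do better, we have to let the lengths of the negative pairs vary by much more than the margin.

\subsection{Lower Bound on the Dimension}

\begin{theorem}[Lower bound for positive pairs]\label{thm:pair-lower}
For $k,N\ge2$, every consistent embedding of $K_{k,N}$ has dimension at least $\Phi(N,k+1)/152$. Consequently, $d_{\rm pair}(n,m)=\Omega(\min\{n,m^{3/5}\})$.
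\end{theorem}

Points that are closer to a common center than to one another subtend angles above $60^\circ$ at the center. This is the classical kissing number argument. The following lemma shows that several well-separated centers force the angles to be nearly $90^\circ$ or more.

\begin{lemma}\label{lem:hub}
Let $A$ be a family of points in $\R^d$, let $z_1,\dots,z_N\in\R^d$ with $N\ge2$, and let $\rho_i$ be the mean squared distance from $z_i$ to $A$. Suppose that, for some $0<\eta\le1$ and all $i\ne j$,
\[
\sigma_A^2\ge(1-\eta)\rho_i/2\qquad\text{and}\qquad\|z_i-z_j\|^2>\max\{\rho_i,\rho_j\}.
\]
Then $\R^d$ contains $N$ unit vectors with pairwise inner products at most $\eta/(1+\eta)$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:hub}]
Take $c_A$ as the origin. Then $\rho_i=\|z_i\|^2+\sigma_A^2$, and the first assumption becomes $\sigma_A^2\ge\frac{1-\eta}{1+\eta}\|z_i\|^2$. If $i\neq j$ and $\|z_i\|\le\|z_j\|$, then
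\[
2\ip{z_i}{z_j}<\|z_i\|^2+\|z_j\|^2-\rho_j=\|z_i\|^2-\sigma_A^2\le\frac{2\eta}{1+\eta}\|z_i\|\,\|z_j\| .
\]
The strict inequality shows that neither vector is zero. The vectors $z_i/\|z_i\|$ are as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pair-lower}]
Let $A$ be the image of the side of size $k$, and let $z_1,\dots,z_N$ be the image of the other side. Consistency at an anchor $a\in A$ gives $\|a-z_i\|<\|a-a'\|$ for every other member $a'$. Averaging gives $\rho_i\le h_A$, so $\sigma_A^2\ge(1-1/k)\rho_i/2$. Consistency at the anchor $z_i$ gives $\|z_i-z_j\|^2>\rho_i$ for $j\ne i$. Lemma~\ref{lem:hub} with $\eta=1/k$ now yields $N$ unit vectors with inner products at most $1/(k+1)$. Theorem~\ref{thm:code-lower} proves the first claim.

For the second claim, let $D=\min\{n/2,m^{3/5}\}$. We may assume $D\ge3$. Take $N=\lfloor D\rfloor$ and $k=\lfloor D^{2/3}\rfloor$. The graph $K_{k,N}$ has at most $2D\le n$ vertices and at most $D^{5/3}\le m$ edges, and we pad it with isolated vertices. Since $(k+1)^{3/2}\ge D$, we have $\Phi(N,k+1)=N$.
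\end{proof}

\subsection{Efficient Construction of Embeddings from Codes}
Let $G$ be a graph on $[n]$, and let $P(v)$ be the set of neighbors $w$ of $v$ with $w<v$. Algorithm~\ref{alg:embed} places the vertices in order. It gives each vertex an unused random codeword and then moves that codeword toward the earlier neighbors until the prescribed inner products are reached. We will show that all coefficients of this correction are nonnegative. An upper bound on inner products is preserved by nonnegative combinations, and this is what keeps the non-neighbors apart.

\begin{algorithm}[t]
\caption{Embedding a graph with codes}\label{alg:embed}
\DontPrintSemicolon
\KwIn{Sets $P(v)$, targets $\tau_{vw}$, codes $\cC_1,\dots,\cC_r$ with union $\cC$, and an assignment $\iota:[n]\to[r]$.}
\KwOut{Unit vectors $x_1,\dots,x_n$, or failure.}
\For{$v=1$ \KwTo $n$}{
 \If{$\sum_{w\in P(v)}\ip{g}{x_w}_->1/100$ for some $g\in\cC$}{\Return{failure}}
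 Draw $g_v$ uniformly from $\cC_{\iota(v)}\setminus\{g_1,\dots,g_{v-1}\}$\;
 Find $\lambda\in[0.9,1.1]$ and $(\alpha_w)$ such that $x_v=\lambda g_v+\sum_{w\in P(v)}\alpha_wx_w$ is a unit vector with $\ip{x_v}{x_w}=\tau_{vw}$ for all $w\in P(v)$\;
}
\Return{$x_1,\dots,x_n$}
\end{algorithm}

\begin{theorem}[From codes to embeddings]\label{thm:realize}
Let $0<\theta_1\le\dots\le\theta_n$ satisfy $\theta_v|P(v)|\le10^{-3}$ for all $v$. Let $\cC_1,\dots,\cC_r$ be sets of unit vectors in mutually orthogonal subspaces of $\R^d$, of total size $M$, and put $\beta=1/(500\ln M)$. Let $\iota:[n]\to[r]$ be such that $|\cC_i|\ge2|\iota^{-1}(i)|$ for every $i$, and $\cC_{\iota(v)}$ is a $(\theta_v/20,\beta)$-code for every $v$.

Then, for any targets $\tau_{vw}\in[\theta_v,3\theta_v]$, $w\in P(v)$, Algorithm~\ref{alg:embed} succeeds with probability at least $1/2$. On success, the unit vectors $x_1,\dots,x_n\in\R^d$ satisfy
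\begin{equation}\label{eq:goal}
\begin{aligned}
\ip{x_v}{x_w}&=\tau_{vw} &&\text{for } w\in P(v),\\
\ip{x_v}{x_u}&\le\theta_v/2 &&\text{for } u<v,\ u\notin P(v).
\end{aligned}
\end{equation}
\end{theorem}

The following lemma describes a single step.

\begin{lemma}\label{lem:step}
Let $g$ and $x_w$, $w\in P$, be unit vectors. Let $\theta>0$ satisfy $\theta|P|\le10^{-3}$, and let $\tau\in[\theta,3\theta]^P$. Write the Gram matrix of the $x_w$ as $I+H$, and put $p_w=\ip g{x_w}$. Suppose that
\begin{itemize}
\item[(a)] $H_{ww'}\le3\theta$ for all $w,w'$, and $\sum_{w'}|H_{ww'}|\le1/2$ for all $w$;
\item[(b)] $p_w\le\theta/10$ for all $w$, and $\|p\|_1\le1/50$.
\end{itemize}
Then there are $\lambda\in[0.9,1.1]$ and $\alpha\in\R^P$ such that $x=\lambda g+\sum_w\alpha_wx_w$ is a unit vector with $\ip x{x_w}=\tau_w$ for all $w$. Every such solution satisfies
\[
\alpha\ge0,\qquad\|\alpha\|_1\le1/10,\qquad\alpha\le S(\tau+1.1|p|),
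\]
where $S=\sum_{j\ge0}|H|^j$ has row sums at most $2$. Absolute values and vector inequalities are entrywise.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Fix $\lambda\in[0.9,1.1]$. The conditions $\ip x{x_w}=\tau_w$ say that $\alpha$ is a fixed point of the map $T(\alpha)=\tau-\lambda p-H\alpha$. Since $H$ is symmetric, (a) shows that $T$ is a contraction in the $\ell_1$ norm. It therefore has a unique fixed point $\alpha(\lambda)$.

Let $K=\{\alpha\ge0:\|\alpha\|_1\le1/10\}$. For $\alpha\in K$,
\[
T(\alpha)_w\ge\theta-0.11\,\theta-0.3\,\theta\ge0,\qquad
\|T(\alpha)\|_1\le0.003+0.022+0.05\le0.1 .
\]
Thus $T$ maps the closed set $K$ into itself, and $\alpha(\lambda)\in K$. The expansion $\alpha(\lambda)=\sum_{j\ge0}(-H)^j(\tau-\lambda p)$ gives the entrywise upper bound, and it shows that $\alpha(\lambda)$ is affine in $\lambda$. The norm of $\lambda g+\sum_w\alpha_w(\lambda)x_w$ is continuous in $\lambda$ and differs from $\lambda$ by at most $0.1$. It therefore equals $1$ for some $\lambda\in[0.9,1.1]$.
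\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:realize}]
{\bf Correctness.} We prove by induction that each vector placed by the algorithm satisfies eq.~\eqref{eq:goal} and has a representation
\begin{equation}\label{eq:cone}
x_v=\sum_{j\le v}c_{vj}g_j,\qquad c_{vj}\ge0,\qquad\sum_jc_{vj}\le2 .
\end{equation}
Suppose that these statements hold before step $v$ and that the test at step $v$ is passed. Each earlier codeword is either orthogonal to $g_v$ or a different member of the same code. Hence $\ip{g_v}{g_j}\le\theta_v/20$ for $j<v$, and eq.~\eqref{eq:cone} gives
\begin{equation}\label{eq:seed}
\ip{g_v}{x_u}\le\theta_v/10\qquad\text{for all }u<v.
\end{equation}
Since the $\theta$'s are nondecreasing, eq.~\eqref{eq:goal} gives
\begin{equation}\label{eq:old}
\ip{x_w}{x_u}\le3\theta_v\qquad\text{for all distinct }u,w<v.
\end{equation}

We check the assumptions of Lemma~\ref{lem:step} with $P=P(v)$, $g=g_v$ and $\theta=\theta_v$. By eq.~\eqref{eq:seed} and the test, $\|p\|_1\le10^{-4}+10^{-2}$, so (b) holds. For $w\in P(v)$, eq.~\eqref{eq:cone} and the test give
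\[
\sum_{w'\in P(v)}\ip{x_w}{x_{w'}}_-\le\sum_jc_{wj}\sum_{w'\in P(v)}\ip{g_j}{x_{w'}}_-\le0.02 .
\]
By eq.~\eqref{eq:old}, the positive entries in a row of $H$ sum to at most $0.003$. Hence (a) holds.

The lemma provides $x_v$, with $\alpha\ge0$ and $\|\alpha\|_1\le0.1$. Eq.~\eqref{eq:cone} follows for $v$, because $1.1+0.1\cdot2\le2$. If $u<v$ and $u\notin P(v)$, then eqs.~\eqref{eq:seed} and \eqref{eq:old} give
\[
\ip{x_v}{x_u}=\lambda\ip{g_v}{x_u}+\sum_{w\in P(v)}\alpha_w\ip{x_w}{x_u}\le0.11\,\theta_v+0.3\,\theta_v\le\theta_v/2 .
\]
This completes the induction.

{\bf Probability of failure.} For $g\in\cC$, let $Y_v(g)=\ip g{x_v}_-$ if $x_v$ is placed, and $Y_v(g)=0$ otherwise. We have $\ip g{g_j}\ge-\beta$ for all $j$, so eq.~\eqref{eq:cone} gives $0\le Y_v(g)\le2\beta$. Let $\Ex_v$ denote expectation conditional on the first $v-1$ steps. We claim that
\begin{equation}\label{eq:drift}
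\Ex_vY_v(g)\le\theta_v .
\end{equation}
The first $v-1$ steps determine whether $x_v$ is placed. If it is not, the claim is trivial. Otherwise $g_v$ is uniform on at least half of $\cC_{\iota(v)}$. The definition of a code, and the orthogonality of different codes, then give
\[
\Ex_v\ip h{g_v}_-\le\theta_v/10\qquad\text{for every }h\in\cC .
\]
For $w\in P(v)$, eqs.~\eqref{eq:cone} and \eqref{eq:seed} now give $\Ex_v|\ip{g_v}{x_w}|\le0.2\,\theta_v+0.1\,\theta_v$. The matrix $S$ of Lemma~\ref{lem:step} does not depend on $g_v$. Hence $\Ex_v\alpha_w\le2(3+0.33)\theta_v\le7\theta_v$. Since $\alpha\ge0$,
\[
Y_v(g)\le1.1\,\ip g{g_v}_-+\sum_{w\in P(v)}\alpha_wY_w(g).
\]
Taking expectations and using the test at step $v$, we get $\Ex_vY_v(g)\le0.11\,\theta_v+0.07\,\theta_v$. This proves eq.~\eqref{eq:drift}.

We have $e^t\le1+2t$ on $[0,1]$, so $\Ex_w\exp(Y_w(g)/(2\beta))\le\exp(\theta_w/\beta)$. Fix $v$ and $g$. Conditioning successively on the steps in $P(v)$, and using $\sum_{w\in P(v)}\theta_w\le10^{-3}$, we obtain from Markov's inequality
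\[
\Pr\Bigl[\sum_{w\in P(v)}Y_w(g)>\frac1{100}\Bigr]\le\exp\Bigl(\frac1{1000\beta}-\frac1{200\beta}\Bigr)=\exp\Bigl(-\frac1{250\beta}\Bigr)=M^{-2}.
\]
The algorithm fails only if one of these $nM$ events occurs. Since $n\le M/2$, this has probability at most $1/2$.
\end{proof}

Each step consists of the test, a linear system of size $|P(v)|$, and a quadratic equation for $\lambda$. The number of real arithmetic operations is polynomial in $M$ and $d$.

\subsection{Upper Bound on the Dimension}
We apply Theorem~\ref{thm:realize} with three codes, one each for the vertices of high, intermediate and low degree.

\begin{theorem}[Upper bound for positive pairs]\label{thm:pair-upper}
Every graph with $n$ vertices and at most $m$ edges has an embedding $F$ of dimension $O(\min\{n,m^{3/5}\})$ such that $\|F(u)-F(v)\|^2=2$ for all positive pairs, and
\[
\|F(u)-F(v)\|^2\ge2+\frac1{2000\sqrt m}\qquad\text{for all negative pairs.}
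\]
In particular, $d_{\rm pair}(n,m)=\Theta(\min\{n,m^{3/5}\})$.
\end{theorem}

\begin{proof}
Isolated vertices can be added at the end, far apart on a line. We may thus assume that there are none, so $n\le2m$. Number the vertices by nonincreasing degree. Vertex $v$ then has degree at most $2m/v$, and
\[
|P(v)|\le\min\{v,\,2m/v\}\le\sqrt{2m}.
\]
Let $s=m^{1/5}$, and let $q$ be the least power of two with $q\ge160000\,s$. We divide the vertices into three classes, and we omit a class and its code if the class is empty.
\begin{center}
\begin{tabular}{c||c|c|l}\hline
Class & Bound on $|P(v)|$ & $1/\theta_v$ & Code\\ \hline
$v\le s^3$ & $2s^{5/2}$ & $2000\,s^{5/2}$ & orthonormal set\\
$s^3<v\le s^4$ & $2s^2$ & $2000\,s^2$ & Lemma~\ref{lem:kasami}, $Q=q$\\
$s^4<v$ & $2s$ & $2000\,s$ & Lemma~\ref{lem:rs}, $t=5$\\ \hline
\end{tabular}
\end{center}
The $\theta_v$ are nondecreasing, and $\theta_v|P(v)|\le10^{-3}$. The first code is chosen to have twice the size of its class. The second has size $q^4\ge2s^4$ and parameter $\epsilon=3/q^2\le1/(40000\,s^2)$. The third has size $q^5\ge4m$ and parameter $\epsilon=4/q\le1/(40000\,s)$. Moreover $M\le3q^5$, and $q\ge500\ln(3q^5)$ for $q\ge160000$, so $1/q\le\beta$.

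We put the codes in orthogonal subspaces, and all assumptions of Theorem~\ref{thm:realize} hold. If $n\le s^3$, only the first code is used and the dimension is $2n$. Otherwise the dimension is at most $2s^3+q^3+2q^2=O(m^{3/5})$.

Let $r_v=\sqrt{1+3\theta_v}$. For $w\in P(v)$, choose the target
\[
\tau_{vw}=\frac{3(\theta_v+\theta_w)}{2r_vr_w}\in[\theta_v,3\theta_v],
\]
and set $F(v)=r_vx_v$. For $u<v$,
\[
\|F(v)-F(u)\|^2=2+3(\theta_v+\theta_u)-2r_vr_u\ip{x_v}{x_u}.
\]
By eq.~\eqref{eq:goal}, this equals $2$ for a positive pair. For a negative pair it is at least $2+3\theta_v-(1+3\theta_v)\theta_v\ge2+\theta_v$, and $\theta_v\ge1/(2000\sqrt m)$. The last claim follows from Theorem~\ref{thm:pair-lower}.
\end{proof}

Proposition~\ref{prop:barrier}(i) with $k=\lfloor\sqrt m\rfloor$ shows that the order of the margin cannot be improved.

\section{Euclidean Embedding of Nearest Neighbors}
We now apply the same tools to neighbor lists.

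\begin{theorem}[Upper and lower bound for neighbor lists]\label{thm:nn}
There are absolute constants $c,C>0$ such that, for all $1\le k<n$,
\[
c\,\Phi(n,k)\le d_{\rm nn}(n,k)\le C\Bigl(\frac{\ln 2n}{\ln 2k}\Bigr)^2\Phi(n,k).
\]
In particular, $d_{\rm nn}(n,k)=\Theta(\min\{n,\,k^{3/2}+\sqrt{nk}\})$ for $k\ge n^{1/3}$, and $d_{\rm nn}(n,k)=o(n)$ if and only if $k=o(n^{2/3})$.
\end{theorem}

The last two statements follow from the displayed bounds, which are proved in the next two subsections.

\subsection{Lower Bound with Shared Neighbors}
An item can list only $k$ neighbors, so the graph $K_{k,N}$ cannot be used directly. We add a chain that passes a distance bound from $k$ items to the remaining ones.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:nn}]
First suppose that $3\le k\le n/4$. Let $V$ consist of a set $A$ of $k-1$ items, a set $B$ of $k$ items, and items $z_1,\dots,z_t$, where $t=n-2k+1$. Assign distinct distances in $[1,2]$ that increase in the following order:
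\begin{enumerate}
\item the pairs $\{a,b\}$ with $a\in A$ and $b\in B$;
\item the pairs $\{a,z_i\}$ with $a\in A$;
\item the pairs $\{z_1,z_2\},\{z_2,z_3\},\dots,\{z_{t-1},z_t\}$, in this order;
\item the pairs $\{z_t,b\}$ with $b\in B$;
\item all remaining pairs.
\end{enumerate}
Any such assignment is a metric. As a set, the list of $a\in A$ is $B$, the list of $b\in B$ is $A\cup\{z_t\}$, and the list of $z_i$ is $A\cup\{z_{i-1}\}$ for $i\ge2$.

Take a list-preserving embedding in $\R^d$, and identify the items with their images. Let $R(v)$ be the largest squared distance from $v$ to a member of its list. Every unlisted item other than $v$ has squared distance greater than $R(v)$ from $v$. Hence, for $2\le i<t$ and distinct $b,b'\in B$,
\begin{gather*}
R(z_i)<\|z_i-z_{i+1}\|^2\le R(z_{i+1}),\\
R(z_t)<\|z_t-b\|^2\le R(b)<\|b-b'\|^2 .
\end{gather*}
For $i\ge2$, the mean squared distance $\rho_i$ from $z_i$ to $A$ therefore satisfies $\rho_i\le R(z_i)\le h_B$.

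Each $a\in A$ is closer to every member of $B$ than to any other member of $A$. Averaging and using eq.~\eqref{eq:cross}, we get $h_A\ge\sigma_A^2+\sigma_B^2$. By eq.~\eqref{eq:centroid}, $h_A=2\sigma_A^2(k-1)/(k-2)$. Hence, for $i\ge2$,
\[
\sigma_A^2\ge\frac{k-2}k\,\sigma_B^2=\frac{(k-2)(k-1)}{k^2}\cdot\frac{h_B}2\ge\Bigl(1-\frac3k\Bigr)\frac{\rho_i}2 .
\]
For distinct even $i$ and $j$, neither of $z_i,z_j$ lists the other, so $\|z_i-z_j\|^2>\max\{\rho_i,\rho_j\}$. There are $\lfloor t/2\rfloor\ge n/4$ even indices. Lemma~\ref{lem:hub} with $\eta=3/k$ and Theorem~\ref{thm:code-lower} give
\[
d\ge\frac{\Phi(n/4,k/3)}{152}\ge\frac{\Phi(n,k)}{9\cdot152}.
\]

If $k\le2$ or $n<12$, then $\Phi(n,k)$ is bounded and the claim follows from $d\ge1$. Finally, let $n\ge12$ and $k>n/4$. An embedding that preserves the ordered lists also preserves their prefixes. Thus $d_{\rm nn}(n,k)\ge d_{\rm nn}(n,\lfloor n/4\rfloor)=\Omega(n)$.
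\end{proof}

For $k\le n/4$, the proof uses only the neighbor sets and not their order.

\subsection{Upper Bound with Codes}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:nn}]
Join two items when at least one lists the other. Let $r(v)$ be the distance under $\delta$ from $v$ to its $k$th neighbor, and number the items so that $r$ is nondecreasing. If $w<v$ are joined, then $\delta(v,w)\le\max\{r(v),r(w)\}=r(v)$, so $v$ lists $w$. Hence $|P(v)|\le k$.

Put $\theta_v=\theta=1/(1000k)$ for all $v$. Choose targets $\tau_{vw}\in[\theta,3\theta]$ that are a strictly decreasing function of $\delta(v,w)$. Any unit vectors that satisfy eq.~\eqref{eq:goal} order the edges by length as $\delta$ does, and they make every non-edge longer than every edge. They therefore preserve all lists. By Theorem~\ref{thm:realize}, it remains to find a $(1/(20000k),\,1/(500\ln M))$-code of some size $M\ge2n$ in the claimed dimension.

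Suppose $n\le k^3$. Let $K=60000k$, and let $q$ and $Q$ be the least powers of two with
\[
q\ge2^{15}\max\bigl\{\sqrt k,\sqrt{n/k}\bigr\},\qquad Q\ge\max\{1,K/q\}.
\]
Since $q^2\ge K$, we have $Q\le q$. The code of Lemma~\ref{lem:kasami} has size $M=q^3Q\ge q^2K\ge2n$, and $3/(qQ)\le1/(20000k)$. Also $500\ln M\le2000\ln q\le q$, because $q\ge2^{15}$. The assumption $n\le k^3$ gives $q=O(k)$, so the dimension is
\[
q^2(Q+1)\le2qK+2q^2=O(qk)=O\bigl(k^{3/2}+\sqrt{nk}\bigr).
\]
An orthonormal basis of $\R^{2n}$ is also a suitable code. Since $k^{3/2}+\sqrt{nk}\le2k^2$ in this range, the better of the two codes has dimension $O(\Phi(n,k))$.

Suppose $n>k^3$, so that $\Phi(n,k)=k^2$. Let $t=\lceil\ln(2n)/\ln(2k)\rceil$, and let $q$ be the least power of two with $q\ge20000\,kt$. The code of Lemma~\ref{lem:rs} has $q^t\ge2n$ elements and no negative inner products. Any $2n$ of its elements form a suitable code, of dimension $q^2=O(k^2t^2)$.
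\end{proof}

This construction applies to every $k$-degenerate graph, that is, to every graph that has an ordering with $|P(v)|\le k$. Together with Theorem~\ref{thm:pair-lower} for $K_{k,n-k}$, it shows that the largest sphericity of a $k$-degenerate graph on $n\ge2k$ vertices also obeys the bounds of Theorem~\ref{thm:nn}.

\section{Conclusion}
We determined the Euclidean dimension needed for two kinds of similarity data in which the negative pairs are implicit.

For $m$ positive pairs on $n$ items, the worst-case dimension is $\Theta(\min\{n,m^{3/5}\})$. Treating all unlisted pairs as negative can thus cost polynomially more than fitting $m$ explicit triplets. The cost is still polynomially smaller than what random projection of a perturbed simplex achieves.

For $k$-nearest-neighbor lists with $k\ge n^{\Omega(1)}$, the dimension passes through the orders $k^2$, $\sqrt{nk}$, $k^{3/2}$ and $n$ as $k$ grows. For subpolynomial $k$, our bounds leave a polylogarithmic gap.

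These results concern exact fitting in the worst case, and we have not optimized the constants, which are large. Our lower bounds do not cover scores given by unnormalized inner products. We also do not know whether gradient-based training finds embeddings of the optimal dimension.

\end{document}
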